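# How Many Reweightings? Structure Discovery for Partially Linear Models Under Identifiability Alone

Claude

*Autonomous unpublished manuscript*

The LAND estimator of Zhang, Cheng, and Liu (2011) classifies each covariate of an additive model as linear, nonlinear, or irrelevant. Its authors proved selection consistency for tensor product designs, periodic functions, and normal errors, and conjectured that it holds in general. Later methods cover random designs, but assume a quantitative bound on the dependence among covariates. In this article we remove that assumption. If the weights of the LAND, with exponent $\gamma>1$, are recomputed $\log_\gamma\log n$ times, then the structure is recovered under every design for which it is identifiable. The errors need only bounded covariance, and the rate $n^{-2/5}$ is retained. The number of reweightings is sharp up to an additive constant. For the original estimator, the conjecture is true when the design density is bounded away from zero, and false for some smooth, bounded densities that are positive on the open cube. We also give an extension to dimensions with $\log d=o(n)$.

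KEY WORDS: Adaptive weights; Additive model; Concurvity; Selection consistency; Smoothing splines.

## 1. INTRODUCTION

A partially linear model is useful only after one has decided which covariates belong to its linear part. A natural setting for this decision is the additive model

$$y_i=g^*(\mathbf x_i)+\epsilon_i,\qquad g^*(\mathbf x)=f_1(x_1)+\cdots+f_d(x_d),\qquad i=1,\ldots,n, \tag{1.1}$$

in which each $f_j$ may be constant, linear, or nonlinear.

Zhang, Cheng, and Liu (2011), hereafter ZCL, introduced the LAND for this purpose. It builds on the COSSO (Lin and Zhang 2006) and on adaptive weighting (Zou 2006; Storlie et al. 2011). Their Theorem 1 gives the rate $n^{-2/5}$. Their Theorem 2 gives selection consistency for a tensor product design with periodic functions and normal errors. Their Remark 5 conjectures that the restrictions on the design and the functions can be dropped.

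Other spline procedures have since been proved consistent under random designs, including in high dimension (Huang, Wei, and Ma 2012; Lian, Liang, and Ruppert 2015; Li, Wang, and Nettleton 2019). The related problem of selecting nonzero components is treated by Bach (2008, theorem 18), Wahl (2014), and Park, Kim, and Kim (2026). To our knowledge, all such results use a quantitative nondegeneracy condition, such as a density bounded below, an eigenvalue or angle bound, or an invertible correlation operator.

Identifiability is much weaker. It excludes exact concurvity (Buja, Hastie, and Tibshirani 1989), but allows a function of one covariate to be approximated arbitrarily well by functions of the others. An initial estimator may then converge arbitrarily slowly, which breaks the usual arguments for adaptive weights and for thresholding.

We show that identifiability is nevertheless enough, provided that the LAND is refitted a few times with updated weights (Theorem 1). We also determine how many fits are needed (Theorem 2 and Corollary 1) and resolve the conjecture of ZCL (Theorems 2 and 3).

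Repeated reweighting is an established idea (Zou and Li 2008; Bühlmann and Meier 2008; Candès, Wakin, and Boyd 2008). Its superlinear convergence is known in noiseless sparse recovery (Daubechies et al. 2010). Zhang (2013) and Fan et al. (2018) bound the number of stages under sparse eigenvalue conditions. Closest to our recursion is the multistep adaptive lasso of Zhang, Dinh, and Matsen (2021), who treat a finite-dimensional model with a polynomial identifiability bound. Deriving stability from compactness is Tikhonov's principle (see Engl, Hanke, and Neubauer 1996), and Dembo and Peres (1994) use related topological ideas to show that consistent tests exist. Our contribution is exact recovery by a few convex programs with no initial rate at all, together with a matching lower bound on their number.

Section 2 defines the estimator and Section 3 states the main results. Section 4 treats diverging dimension, Section 5 covers computation and tuning, and Section 6 concludes. The proofs are in the Appendixes.

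## 2. METHODOLOGY

### 2.1 Model Setup

The $j$th covariate takes values in a closed set $\mathcal X_j\subset[0,1]$, scaled so that $0,1\in\mathcal X_j$. Discrete covariates are thus allowed. Put $\mathcal X=\prod_j\mathcal X_j$. Let $W$ be the second-order Sobolev space on $[0,1]$. The subspace

$$W_1=\Big\{f\in W:\ \int_0^1 f=0,\ f(0)=f(1)\Big\}$$

is a Hilbert space with norm $\|f''\|_2$. Let $\mathcal H$ be the space of additive functions with components in $W$. As in ZCL, each $g\in\mathcal H$ has a unique decomposition

$$g(\mathbf x)=b+\sum_{j=1}^d g_{0j}(x_j)+\sum_{j=1}^d g_{1j}(x_j),\qquad g_{0j}(x)=\beta_j(x-\tfrac12),\quad g_{1j}\in W_1 .$$

We call the $2d$ functions $g_a$, for $a=(0,j)$ or $(1,j)$, the *blocks* of $g$. Their norms and sizes are

$$\|g_{0j}\|_{\mathcal H}=s_{0j}(g)=|\beta_j|,\qquad \|g_{1j}\|_{\mathcal H}=\|g_{1j}''\|_2,\qquad s_{1j}(g)=\|g_{1j}\|_2 .$$

Write $J(g)=\sum_a\|g_a\|_{\mathcal H}$ and $s(g)=\max_a s_a(g)$. If $f\in W_1$, then both $f$ and $f'$ have a zero. Hence

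$$\max\{s_a(g),\ \|g_a\|_\infty,\ \|g_a'\|_\infty\}\le\|g_a\|_{\mathcal H}. \tag{2.1}$$

Values outside $\mathcal X$ are never observed, so we fix them by convention. Let $\mathcal N_j$ be the closed subspace of functions in $W_1$ that are constant on $\mathcal X_j$, and let

$$\mathcal G=\{g\in\mathcal H:\ g_{1j}\perp\mathcal N_j\text{ in }W_1\text{ for all }j\}.$$

If every $\mathcal X_j=[0,1]$, then $\mathcal G=\mathcal H$. In general, projecting each $g_{1j}$ on $\mathcal N_j^\perp$ and adjusting $b$ leaves $g$ unchanged on $\mathcal X$. We may therefore take $g^*\in\mathcal G$. Then $g^*_{1j}=0$ exactly when $f_j$ is affine on $\mathcal X_j$.

The *structure* of $g$ is $S(g)=\{a:g_a\ne0\}$. The set $S=S(g^*)$ determines the nonlinear, linear, and null index sets

$$I_N=\{j:g^*_{1j}\neq0\},\qquad I_L=\{j\notin I_N:\beta^*_j\ne0\},\qquad I_O=\{j\notin I_N:\beta_j^*=0\}.$$

It also determines which nonlinear effects have a linear term. For $0<\tau\le1\le B$, let $\mathcal F(B,\tau)$ consist of the $g\in\mathcal G$ with $J(g)\le B$ and $s_a(g)\ge\tau$ for all $a\in S(g)$. Every element of $\mathcal G$ lies in one of these classes.

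### 2.2 The Iterated LAND

Let $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$, with norm $\|\cdot\|_n$, where functions are evaluated at the design points. The initial estimator is the smoothing spline

$$\hat g^{(0)}\in\arg\min_{g\in\mathcal H}\ \|y-g\|_n^2+\lambda_0\sum_j\|g_{1j}\|_{\mathcal H}^2 . \tag{2.2}$$

For $k\ge1$, let $\hat g^{(k)}$ minimize over $\mathcal H$ the criterion

$$\|y-g\|_n^2+\lambda_1\sum_jw_{0j}\|g_{0j}\|_{\mathcal H}+\lambda_2\sum_jw_{1j}\|g_{1j}\|_{\mathcal H}, \tag{2.3}$$

with weights

$$w_{0j}=s_{0j}(\hat g^{(k-1)})^{-\alpha},\qquad w_{1j}=s_{1j}(\hat g^{(k-1)})^{-\gamma},\qquad\alpha,\gamma>0 . \tag{2.4}$$

An infinite weight forces its block to be zero, and $\infty\cdot0=0$. The estimator of ZCL is $\hat g^{(1)}$. Throughout, $\rho=\min(\alpha,\gamma)$.

The representer theorem reduces both problems to finite dimension. There (2.2) is a nonnegative quadratic and (2.3) is coercive, so minimizers exist. Every minimizer lies in $\mathcal G$, since otherwise the projection of Section 2.1 would lower the penalty. Our results hold for any choice of minimizers.

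## 3. THEORETICAL PROPERTIES

In this section $d$ is fixed. The design $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_n)$ may be deterministic or random, and the law of $(\mathbf X,\boldsymbol\epsilon)$ does not depend on $g^*$. We use the following conditions.

**(A1)** $E(\boldsymbol\epsilon\mid\mathbf X)=0$, and the eigenvalues of $E(\boldsymbol\epsilon\boldsymbol\epsilon^{\mathrm T}\mid\mathbf X)$ are at most $\sigma^2$.

**(A2)** The empirical distribution $P_n$ of the design converges weakly, in probability, to a distribution $P$ on $\mathcal X$.

**(A3)** If $u_1,\ldots,u_d\in W$ and $\sum_ju_j(x_j)=0$ for $P$-almost every $\mathbf x$, then each $u_j$ is constant on $\mathcal X_j$.

**(T)** $\lambda_0,\lambda_1,\lambda_2\in[\nu_n/A,A\nu_n]$, where $A\ge1$ is constant and $\nu_n\to0$ is a deterministic sequence in $[n^{-4/5},1]$.

Condition (A1) permits heteroscedastic and correlated errors. Condition (A2) covers independent samples, stationary ergodic sequences, and tensor product grids.

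Condition (A3) is identifiability. It holds whenever $P$ has support $\mathcal X$. It also holds for many singular designs, for example when the support contains one full line segment across the cube in each coordinate direction. The tuning of ZCL corresponds to $\nu_n=n^{-4/5}$.

### 3.1 Selection Consistency for Every Identifiable Design

**Theorem 1.** Assume (A1)–(A3), (T), and $\rho>1$. Let $K_n$ be positive integers with

$$\liminf_{n\to\infty}\ \rho^{K_n}/\log(1/\nu_n)>0. \tag{3.1}$$

Then the following hold for every $g^*\in\mathcal G$, and uniformly over each class $\mathcal F(B,\tau)$.

(a) $\Pr\{S(\hat g^{(k)})=S(g^*)\text{ for all }k\ge K_n\}\to1$.

(b) $\sup_{k\ge0}\|\hat g^{(k)}-g^*\|_n=O_P(\nu_n^{1/2})$.

(c) If $I_N=\emptyset$, the coefficients of $\hat g^{(K_n)}$ differ by $O_P(\nu_n)$ from those of the least squares fit on an intercept and the covariates in $I_L$.

Conversely, if (A3) fails and the design points lie in the support of $P$, then no procedure recovers $S(g^*)$ consistently for every $g^*\in\mathcal G$.

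*Remark 1.* With $\nu_n=n^{-4/5}$ and $K_n=\lceil\log_\rho\log n\rceil$, a single procedure recovers the structure and attains the rate $n^{-2/5}$ for all identifiable designs. Nothing in it depends on $P$. By (c), its rate is $n^{-1/2}$ for every linear $g^*$. ZCL obtain that rate for the LAND itself only when $g^*$ is constant.

*Remark 2.* The proof rests on one recursion. Let $t_k$ be the largest size of a spurious block after step $k$. Compactness gives $t_0=o_P(1)$, with no rate. Comparing (2.3) at $\hat g^{(k)}$ and at $g^*$ gives $t_k\le Ct_{k-1}^{\rho}$, and this comparison needs no eigenvalue bound. The spurious weights therefore grow doubly exponentially. Once they exceed a multiple of $\nu_n^{-1/2}$, the spurious blocks vanish exactly.

### 3.2 Sharpness of the Number of Steps

**Theorem 2.** Let $d\ge2$, $\mathcal X=[0,1]^d$, and $\alpha,\gamma>0$, and assume (T). Suppose that

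$$\liminf_{n\to\infty}\ \Gamma^{K_n}/\log(1/\nu_n)=0\quad\text{for some }\Gamma>1\text{ with }\Gamma\ge\gamma. \tag{3.2}$$

Then there are a bounded density $p$, positive and infinitely differentiable on $(0,1)^d$, and a function $g^*\in\mathcal H$ of $x_1$ alone, with the following property. For an independent sample from $p$ and any errors satisfying (A1),

$$\limsup_{n\to\infty}\ \Pr\{\hat g^{(k)}_{12}\ne0\text{ for all }k\le K_n\}=1 .$$

If $\gamma<1$, the conclusion holds without (3.2) and with $K_n=\infty$.

Thus the irrelevant covariate $x_2$ is declared nonlinear. Theorems 1 and 2 together give an exact criterion.

**Corollary 1.** Let $d\ge2$ and $\alpha\ge\gamma>1$, and assume (T) with $\nu_n=n^{-4/5}$. The estimator $\hat g^{(K_n)}$ is selection consistent for all $g^*$ and all models satisfying (A1)–(A3) if and only if

$$\liminf_{n\to\infty}\ (K_n-\log_\gamma\log n)>-\infty .$$

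*Remark 3.* Thresholding the initial estimator cannot replace iteration. Given any deterministic thresholds tending to zero, the design in Theorem 2 can be chosen so that $\|\hat g^{(0)}_{12}\|_2$ exceeds them with probability tending to one along a subsequence. This is shown at the end of Appendix 3.

### 3.3 When One Step Is Enough

**Theorem 3.** Assume (A1) and (T).

(a) Assume also (A2) and (A3). Let $\hat g$ minimize (2.3) with arbitrary positive, possibly data-dependent, weights. Suppose that $w_a$ and $1/w_a$ are $O_P(1)$ for $a\in S$, and that $\nu_n^{1/2}w_a\to\infty$ in probability for $a\notin S$. Then $\Pr\{S(\hat g)=S\}\to1$.

(b) Let the design be an independent sample from a density bounded away from zero on $[0,1]^d$, and let $\nu_n=n^{-4/5}$. Then conclusions (a)–(c) of Theorem 1 hold for any fixed positive integer $K_n=K$ with $\rho^K>4/3$. In particular, the original LAND is selection consistent whenever $\alpha,\gamma>4/3$.

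*Remark 4.* For $\nu_n=n^{-4/5}$, Theorem 2 of ZCL requires spurious linear and nonlinear weights of larger order than $n^{3/5}$ and $n^{29/40}$, respectively. Part (a) lowers both to $n^{2/5}$ and drops the special design, periodicity, and normality.

Part (b) proves their conjecture under their density condition (C3), and replaces their requirements $\alpha>3$ and $\gamma>29/8$. Theorem 2 with $K_n=1$ shows that the conjecture fails, for every $\alpha$ and $\gamma$, if the lower bound in (C3) is weakened to positivity on the open cube.

## 4. DIVERGING DIMENSION

Now let $d=d_n$, and let the design be an independent sample from a distribution $P^{(n)}$. We replace (A3) by its uniform version.

**(A4)** For every $t>0$ there is a $\delta>0$ such that, for all $n$ and all $h\in\mathcal G$, the bounds $J(h)\le1$ and $\int h^2dP^{(n)}\le\delta$ imply $s(h)\le t$.

No relation between $\delta$ and $t$ is prescribed. For a fixed distribution, (A4) follows from (A3) by Lemma A.1. It also holds when the covariates form any number of independent copies of one identifiable group, because variances add across groups. That group may have the distribution of Theorem 2.

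**Theorem 4.** Assume (A4), (T), $\rho>1$, (3.1), and $\log(2d_n)=o(n\nu_n^2)$. Suppose that, given the design, the errors are independent with $E(e^{t\epsilon_i}\mid\mathbf X)\le e^{\sigma^2t^2/2}$ for all $t$. Let $\hat g^{(0)}$ minimize (2.3) with all weights equal to one. Then conclusions (a) and (b) of Theorem 1 hold uniformly over $\mathcal F(B,\tau)$.

A suitable $\nu_n$ exists whenever $\log d_n=o(n)$. As in Li, Wang, and Nettleton (2019), the number of nonzero blocks is bounded and their sizes are bounded below. The larger $\nu_n$ makes the rate in (b) slower than in fixed dimension.

## 5. COMPUTATION AND TUNING

Every step after the initial fit is an instance of the convex problem (2.3), so any LAND solver can be reused. For the exponents $\alpha=\gamma=4$ recommended by ZCL, the count $\lceil\log_4\log n\rceil$ is at most two for $n\le e^{16}$, which is more than eight million.

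The common scale of the tuning parameters may be chosen from the data. Let $d$ be fixed, $K_n=\lceil\log_\rho\log n\rceil$, and $\bar\nu_n\to0$. Then Theorem 1(a) holds simultaneously for all scales $\nu\in[n^{-4/5},\bar\nu_n]$.

To see this, note that the event (A.2) for the smallest scale implies the same event for all larger scales. The modulus (A.1) is largest at $\bar\nu_n$, and the constants in Appendix 1 do not depend on the scale. Hence cross-validation over this range preserves selection consistency.

## 6. DISCUSSION

For additive Sobolev models, identifiability is the only property of the design needed for structure discovery. The LAND reaches this limit after $\log_\gamma\log n-O(1)$ reweightings, and no sooner.

The consistency is for each design separately, and the sample size it requires depends on the design. The lower bound concerns tuning sequences that satisfy (T) and are fixed before the design is chosen. We have not determined the exact number of steps when $\gamma=1$ or $\alpha<\gamma$, and we do not claim that the constant $4/3$ is optimal. Finite-sample behavior is not studied here.

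## APPENDIXES

*Notation.* Write $\nu=\nu_n$ and $T(h)=\max\{J(h),\nu^{-1/2}\|h\|_n\}$. Define

$$\omega_n=\sup\{s(h):h\in\mathcal G,\ T(h)\le1\}. \tag{A.1}$$

By homogeneity, $s(h)\le\omega_nT(h)$ for all $h\in\mathcal G$. Let $\mathcal E(\eta,M)$ be the event that

$$2\langle\epsilon,h\rangle_n\le\tfrac12\|h\|_n^2+\eta\nu J(h)+M\nu\quad\text{for all }h\in\mathcal H. \tag{A.2}$$

Divide $[0,1]$ into $N$ equal cells. Let $\mathcal V_N$ be the space of additive functions whose components are continuous and affine on each cell. Its dimension is $1+dN$. Let $\Pi:\mathcal H\to\mathcal V_N$ be componentwise interpolation at the cell endpoints. For $f\in W$ and a cell $\Delta$, both $f-\Pi f$ and its derivative have a zero in $\Delta$. The Cauchy–Schwarz inequality then gives

$$\sup_\Delta|f-\Pi f|^2\le N^{-3}\int_\Delta(f'')^2. \tag{A.3}$$

### Appendix 1. Preliminary Lemmas

**Lemma A.1.** Assume (A3). For every $t>0$ there is a $\delta>0$ with the following property. If $P'$ is within Prokhorov distance $\delta$ of $P$, and $h\in\mathcal G$ satisfies $J(h)\le1$ and $\int h^2dP'\le\delta$, then $s(h)\le t$. Consequently $\omega_n=o_P(1)$ under (A2), (A3), and (T).

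*Proof.* Otherwise there are $P'_l\to P$ weakly and $h_l\in\mathcal G$ with $J(h_l)\le1$, $\int h_l^2dP'_l\to0$, and $s(h_l)>t$. By (2.1), the intercepts are bounded. Along a subsequence the intercepts converge and every block converges weakly, with a limit $h\in\mathcal G$.

Weak convergence implies pointwise convergence, and the common Lipschitz bound (2.1) makes it uniform. Thus $s(h)\ge t$ and $\int h^2dP=0$.

By (A3), each $h_{0j}+h_{1j}$ is constant on $\mathcal X_j$. Comparing its values at 0 and 1 gives $h_{0j}=0$. Then $h_{1j}\in\mathcal N_j\cap\mathcal N_j^\perp=\{0\}$. This contradicts $s(h)\ge t$. ∎

**Lemma A.2.** Assume (A1) and (T). For all $\eta,\delta>0$ there is an $M$ such that $\Pr\{\mathcal E(\eta,M)\}\ge1-\delta$ for all $n$.

*Proof.* Take $N=\lceil Ln^{1/5}\rceil$ with $L\ge1$. Let $\mathbf Q$ be the orthogonal projection of $\mathbb R^n$ on the evaluation vectors of $\mathcal V_N$, and put $e=(\mathbf I-\mathbf Q)\epsilon$. Then

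$$\langle\epsilon,h\rangle_n=\langle\mathbf Q\epsilon,h\rangle_n+\sum_j\langle e,h_{1j}-\Pi h_{1j}\rangle_n\le\|\mathbf Q\epsilon\|_n\|h\|_n+J(h)\max_j\xi_j .$$

Here $\xi_j=\|n^{-1}\sum_ie_iz_{ij}\|_{\mathcal H}$, where $z_{ij}\in W_1$ represents the functional $f\mapsto(f-\Pi f)(x_{ij})$.

By (A.3), $\|z_{ij}\|^2_{\mathcal H}\le N^{-3}$. The conditional covariance of $e$ has eigenvalues at most $\sigma^2$. Therefore

$$E\xi_j^2\le\frac{\sigma^2}{nN^3}\le\frac{\sigma^2\nu^2}{L^3},\qquad E\|\mathbf Q\epsilon\|_n^2\le\frac{\sigma^2(1+dN)}n\le3dL\sigma^2\nu .$$

Choose $L$ so that $2\max_j\xi_j\le\eta\nu$ with probability at least $1-\delta/2$. Then choose $M$ so that $2\|\mathbf Q\epsilon\|_n^2\le M\nu$ with probability at least $1-\delta/2$. The inequality $2uv\le2u^2+v^2/2$ gives (A.2). ∎

The next three results are deterministic. We write the penalty in (2.3) as $\nu\sum_av_a\|g_a\|_{\mathcal H}$, so that $w_a/A\le v_a\le Aw_a$.

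**Lemma A.3.** Suppose that $\mathcal E(\eta,M)$ holds with $0<\eta\le1/2$, and that $J(g^*)\le B$. Suppose that $v_a\ge2\eta$ for all $a$ and $v_a\le\bar v$ for $a\in S$. Put $R=1+2M+4\bar vB$ and $R'=1+M+2\sqrt R$. If $\hat g$ minimizes (2.3) and $h=\hat g-g^*$, then:

(i) $\|h\|_n^2+\nu\sum_av_a\|h_a\|_{\mathcal H}\le R\nu$, and hence $T(h)\le R/(2\eta)$;

(ii) $\hat g_a=0$ whenever $v_a>R'\nu^{-1/2}$.

*Proof.* Compare the criterion at $\hat g$ and $g^*$, and use $\|h_a\|_{\mathcal H}\le\|\hat g_a\|_{\mathcal H}+\|g^*_a\|_{\mathcal H}$. This gives

$$\|h\|_n^2+\nu\sum_av_a\|h_a\|_{\mathcal H}\le2\langle\epsilon,h\rangle_n+2\nu\bar vB .$$

By (A.2), $2\langle\epsilon,h\rangle_n$ is at most half the left side plus $M\nu$. This proves (i).

If $\hat g_a\ne0$, let $u=\hat g_a/\|\hat g_a\|_{\mathcal H}$, so that $\|u\|_n\le J(u)=1$. The derivative of the criterion in direction $u$ vanishes, so

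$$\nu v_a=2\langle\epsilon,u\rangle_n-2\langle h,u\rangle_n .$$

Applying (A.2) to $\nu^{1/2}u$ bounds the first term by $(1+M)\nu^{1/2}$. By (i), the second has absolute value at most $2(R\nu)^{1/2}$. Hence $v_a\le R'\nu^{-1/2}$. ∎

**Lemma A.4.** Suppose that $\mathcal E(\eta,M)$ holds with $\eta\le1/2$, that $J(g^*)\le B$, and that $d\omega_n\le1/2$. Then the estimator (2.2) satisfies $T(\hat g^{(0)}-g^*)\le R_0$, where $R_0$ depends only on $A,B,M,d$.

*Proof.* Let $h=\hat g^{(0)}-g^*$, $T=T(h)$, and $J_1=\sum_j\|h_{1j}\|_{\mathcal H}$. Comparison with $g^*$ and (A.2) give

$$\tfrac12\|h\|_n^2+\frac\nu A\sum_j\|\hat g^{(0)}_{1j}\|_{\mathcal H}^2\le\nu\,(T/2+M+AB^2).$$

Also $J_1^2\le2d\sum_j\|\hat g^{(0)}_{1j}\|^2_{\mathcal H}+2B^2$. So both $J_1^2$ and $\|h\|_n^2/\nu$ are at most $C(1+T)$.

Moreover, $J(h)\le J_1+d\,s(h)\le J_1+T/2$, whence $T\le2(J_1+\nu^{-1/2}\|h\|_n)$. Thus $T^2\le16C(1+T)$, which bounds $T$. ∎

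**Lemma A.5.** Let $\bar\rho=\max(\alpha,\gamma)$ and $\eta=\{2A(B+1)^{\bar\rho}\}^{-1}$. There is a constant $C_*$, depending only on $\alpha,\gamma,A,B,\tau,M,R_0$, with the following property. Suppose that $g^*\in\mathcal F(B,\tau)$, that $\mathcal E(\eta,M)$ holds, and that

$$\hat g^{(0)}\in\mathcal G,\qquad T(\hat g^{(0)}-g^*)\le R_0,\qquad C_*\omega_n\le1 .$$

Then:

(i) $T(\hat g^{(k)}-g^*)\le C_*$ and $s(\hat g^{(k)}-g^*)\le\tau/2$ for all $k\ge0$;

(ii) if $\rho>1$, then $S(\hat g^{(k)})=S$ for every $k\ge1$ with $(C_*\omega_n)^{\rho^k}<\nu^{1/2}$.

*Proof.* Take $R$ and $R'$ from Lemma A.3 with $\bar v=A(2/\tau)^{\bar\rho}$. Put $R_1=\max\{R_0,R/(2\eta)\}$ and require $C_*\ge2R_1/\tau$.

We show by induction that $T(\hat g^{(k)}-g^*)\le R_1$. This bound implies $s(\hat g^{(k)}-g^*)\le R_1\omega_n\le\tau/2$, and it holds for $k=0$. If it holds for $k-1$, then $s_a(\hat g^{(k-1)})\le B+1$ for all $a$, and $s_a(\hat g^{(k-1)})\ge\tau/2$ for $a\in S$. The weights at step $k$ therefore satisfy the hypotheses of Lemma A.3, which gives the bound for $k$. This proves (i) and shows that $S\subset S(\hat g^{(k)})$.

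For (ii), we may assume that some block lies outside $S$. Let $t_k=\max_{a\notin S}s_a(\hat g^{(k)})\le1/2$. At step $k$ we have $v_a\ge A^{-1}t_{k-1}^{-\rho}$ for $a\notin S$. Lemma A.3(i) and (2.1) yield

$$t_k\le AR\,t_{k-1}^{\rho}.$$

With $c=(AR)^{1/(\rho-1)}\ge1$, this reads $ct_k\le(ct_{k-1})^\rho$. Hence

$$t_{k-1}^\rho\le(ct_0)^{\rho^k}\le(cR_1\omega_n)^{\rho^k}.$$

Require also $C_*\ge AR'cR_1$. The hypothesis of (ii) then gives $AR'\,t_{k-1}^\rho<\nu^{1/2}$. So $v_a>R'\nu^{-1/2}$ for all $a\notin S$, and Lemma A.3(ii) applies. ∎

**Lemma A.6.** Let the design be an independent sample from $P$, where $P$ and $d$ may depend on $n$. Put $\kappa_n=\{\log(2d)/n\}^{1/2}$, and let $\mathcal B$ consist of the $h\in\mathcal H$ whose intercept $b$ satisfies $|b|+J(h)\le1$. Then

$$\sup_{h\in\mathcal B}\Big|\|h\|_n^2-\int h^2dP\Big|=O_P(\kappa_n).$$

For errors as in Theorem 4, also $\sup_{h\in\mathcal B}|\langle\epsilon,h\rangle_n|=O_P(\kappa_n)$.

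*Proof.* By (2.1), each $h\in\mathcal B$ can be written as $\sum_jc_ju_j(x_j)$ with $\sum_j|c_j|\le1$ and $|u_j|,|u_j'|\le1$. Let $\mu$ be Lebesgue measure on $[0,1]$ plus a unit mass at 0. Then $u_j(x)=\int\tilde u_j(t)1\{x\ge t\}\mu(dt)$ with $|\tilde u_j|\le1$. The two suprema are therefore at most

$$\max_{j,j'}\iint\big|(P_n-P)\{x_j\ge t,\,x_{j'}\ge t'\}\big|\,\mu(dt)\mu(dt')\quad\text{and}\quad\max_j\int\Big|\frac1n\sum_i\epsilon_i1\{x_{ij}\ge t\}\Big|\,\mu(dt).$$

By Hoeffding's inequality or the sub-Gaussian assumption, each integrand $Y$ satisfies $E\exp(cnY^2)\le2$ for a fixed $c>0$. By Jensen's inequality, each integral satisfies the same bound with $c/16$. A union bound over at most $d^2$ integrals finishes the proof. ∎

### Appendix 2. Proof of Theorem 1

Fix $B$, $\tau$, and $\delta>0$. Choose $\eta$ as in Lemma A.5, $M$ from Lemma A.2, and $R_0$ from Lemma A.4. By (3.1), $\rho^{K_n}\ge c_1\log(1/\nu)$ for some $c_1>0$ and all large $n$. By Lemma A.1, for large $n$ the event

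$$\mathcal E(\eta,M)\cap\{d\omega_n\le\tfrac12\}\cap\{C_*\omega_n\le e^{-1/c_1}\}$$

has probability at least $1-2\delta$. It is the same event for every $g^*\in\mathcal F(B,\tau)$. On it, Lemma A.5 applies, and $(C_*\omega_n)^{\rho^k}\le\nu<\nu^{1/2}$ for all $k\ge K_n$. This proves (a) and (b).

For (c), let $\Sigma_n$ be the empirical Gram matrix of $1$ and $x_j-\frac12$, $j\in I_L$. By (A2) and (A3), it converges in probability to a nonsingular matrix. On the same event, $\hat g^{(K_n)}$ is a linear combination of these functions, with nonzero slopes. Its coefficient vector satisfies

$$2\Sigma_n(\hat{\boldsymbol\beta}_{\rm LS}-\hat{\boldsymbol\beta})=\nu\,\big(0,\ (v_{0j}\operatorname{sign}\hat\beta_j)_{j\in I_L}\big)^{\mathrm T}.$$

Since $v_{0j}\le\bar v$ for $j\in I_L$, (c) follows.

If (A3) fails, some additive function vanishes $P$-almost everywhere but has a component that is not constant on $\mathcal X_j$. By continuity it vanishes on the support of $P$. Its representative in $\mathcal G$ has nonempty structure, yet it produces the same data as $g^*=0$. No procedure can be consistent at both. ∎

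### Appendix 3. Proof of Theorem 2

We construct a design on which a narrow bump in $x_1$ and a much wider bump in $x_2$ agree at all sample points. The wider bump has a much smaller penalty, so the estimator keeps using it until its weight is very large.

*Step 1: The regression function.* Let $\phi=0$ outside $[1,4]$, $\phi=1$ on $[2,3]$, and $\phi(1+u)=\phi(4-u)=3u^2-2u^3$ for $0\le u\le1$. Then $\int(\phi'')^2=24$. For $F$ in the second-order Sobolev space on $[0,5]$, integration by parts gives

$$\int_0^5F''\phi''=12\{F(2)+F(3)-F(1)-F(4)\}+6\{F'(3)+F'(4)-F'(1)-F'(2)\}. \tag{A.4}$$

For $m\ge1$, put $r_m=e^{-2m}$ and $\ell_m=\{7m(m+1)\}^{-1}$, and define

$$U_m(z)=r_m(1+z),\qquad V_m(z)=\frac1{m+1}+\ell_m(1+z).$$

The intervals $U_m[0,5]$ are pairwise disjoint, as are the intervals $V_m[0,5]$. Both $m$th intervals lie in $(0,1/m)$. Set $\phi_m=\phi\circ U_m^{-1}$, $\psi_m=\phi\circ V_m^{-1}$, and

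$$g^*(\mathbf x)=\sum_{m\ge1}m^{-1}r_m^{3/2}\phi_m(x_1).$$

The terms have disjoint supports, and their second derivatives have squared norms $24/m^2$. So the series converges in $W$, and $S=\{(1,1)\}$. Fix $B$ and $\tau$ with $g^*\in\mathcal F(B,\tau)$.

*Step 2: The design.* By (3.2), there are $n_1<n_2<\cdots$ with

$$\log(1/\nu_{n_m})\ge m^2\,\Gamma^{K_{n_m}}. \tag{A.5}$$

For the assertion about $\gamma<1$, require only $\log(1/\nu_{n_m})\ge m^2$.

For $l=0,1,2$, let $\Lambda_l=[2l,2l+1]$ and $D_{ml}=U_m(\Lambda_l)\times V_m(\Lambda_l)$. The set

$$Z_m=\{(x_1,x_2)\in(0,1)^2:\phi_m(x_1)\neq\psi_m(x_2)\}$$

meets none of these rectangles. Choose smooth functions $0\le\chi_{ml}\le1$, equal to one on $D_{ml}$ and supported in thin neighborhoods of $D_{ml}$ inside $(0,1/m)^2$. The neighborhoods can be taken pairwise disjoint, and so thin that

$$\chi_{ml}=0\text{ on }Z_{m'}\ (m'\ne m),\qquad\int_{Z_m}\chi_{ml}\le2^{-m}/n_m .$$

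Choose also a smooth $q:(0,1)\to(0,1]$ with $q\le2^{-m}/n_m$ on $(0,1/m)$ for every $m$. Define

$$p(\mathbf x)=c_0^{-1}\Big\{q(x_1)q(x_2)+\sum_{m,l}\chi_{ml}(x_1,x_2)\Big\},$$

where $c_0\in(0,2]$ is the normalizing constant. This density is bounded, smooth, and positive on the open cube, so (A2) and (A3) hold. Also $p\ge1/2$ when $(x_1,x_2)\in D_{ml}$.

On $Z_m$, one of the two coordinates is below $1/m$. Hence $Z_m$ has probability at most $4\cdot2^{-m}/(c_0n_m)$.

The design is now fixed. We take $n=n_{m_0}$ and let $m_0\to\infty$. With probability at least $1-8\cdot2^{-m_0}/c_0$,

$$\phi_m(x_{i1})=\psi_m(x_{i2})\quad\text{for all }i\le n\text{ and }m\ge m_0 . \tag{A.6}$$

Fix $\delta>0$. Below, $C$ denotes constants that may depend on $\delta$, but not on $m_0$, $m$, or $k$. The intercept of any $h$ has absolute value at most $\|h\|_n+J(h)$, and $n^{-1/2}\le\nu^{1/2}$. Thus Lemmas A.1, A.2, A.4, A.5(i), and A.6 give the following for large $m_0$. With probability at least $1-\delta$, (A.6) holds and every $h=\hat g^{(k)}-g^*$, $k\ge0$, satisfies

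$$J(h)\le C,\qquad s(h)\le\tau/2,\qquad\int h^2dP\le C\nu^{1/2}. \tag{A.7}$$

We work on this event. Put $t_k=\|\hat g^{(k)}_{12}\|_2$, $\bar w_0=1$, and $\bar w_k=t_{k-1}^{-\gamma}$ for $k\ge1$.

*Step 3: The narrow bumps are penalized.* Let $m\ge m_0$ and $\hat g=\hat g^{(k)}$. We claim that

$$\Big|\int\hat g_{11}''\phi_m''\Big|\le Cm^3\bar w_k . \tag{A.8}$$

By (A.6), adding $u\{\phi_m(x_1)-\psi_m(x_2)\}$ to $\hat g$ changes no fitted value. It changes no $\beta_j$ either, since both bumps vanish at 0 and 1. So it cannot lower the nonlinear penalty.

For $k=0$, differentiating at $u=0$ gives $\int\hat g_{11}''\phi_m''=\int\hat g_{12}''\psi_m''$. For $k\ge1$ we may assume $\bar w_k<\infty$, and $\hat g_{11}\ne0$ by (A.7). Letting $u\to0$ from both sides gives

$$w_{11}\,\frac{|\int\hat g_{11}''\phi_m''|}{\|\hat g_{11}''\|_2}\le\bar w_k\|\psi_m''\|_2 .$$

Now $\|\psi_m''\|_2=\sqrt{24}\,\ell_m^{-3/2}\le Cm^3$, $J(\hat g)\le C$, and $w_{11}\ge(B+1)^{-\gamma}$. This proves (A.8) in both cases.

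*Step 4: The data require one of the two bumps.* Put $\zeta=\nu^{1/8}$. Let $m\ge m_0\ge2$ satisfy $r_m\ge\zeta$. Then also $\ell_m\ge r_m\ge\zeta$. With $h=\hat g^{(k)}-g^*$, define

$$H(x_1,x_2)=\int h\,dx_3\cdots dx_d=b+H_1(x_1)+H_2(x_2),\qquad H_j=h_{0j}+h_{1j}.$$

By Jensen's inequality and (A.7), $\int_{D_{ml}}H^2\le C\zeta^4$. Each point of $D_{ml}$ lies in a square of side $\zeta$ contained in $D_{ml}$, and $|H|\le C\zeta$ somewhere in that square. Since $H$ is $C$-Lipschitz, $|H|\le C\zeta$ on all of $D_{ml}$.

Let $F=H_1\circ U_m$ and $G_l=\int_{\Lambda_l}(b+H_2\circ V_m)$. Averaging over the second coordinate gives

$$|F(z)+G_l|\le C\zeta\qquad(z\in\Lambda_l).$$

Also $\int_0^5(F'')^2\le r_m^3J(h)^2\le C$. On any subinterval of $\Lambda_l$ of length $\zeta^{2/3}$, the mean value theorem gives a point where $|F'|\le C\zeta^{1/3}$. By Cauchy–Schwarz, $F'$ varies by at most $C\zeta^{1/3}$ on that subinterval. Hence $|F'|\le C\zeta^{1/3}$ on $\Lambda_l$, and (A.4) yields

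$$\Big|\int_0^5F''\phi''\Big|\le12\,|G_0-2G_1+G_2|+C\nu^{1/24}.$$

The second difference annihilates affine functions, and $h_{12}=\hat g^{(k)}_{12}$. So $|G_0-2G_1+G_2|\le2t_k/\ell_m\le Cm^2t_k$. On the other hand, a change of variables gives

$$\int_0^5F''\phi''=r_m^3\int\hat g_{11}''\phi_m''-24\,m^{-1}r_m^{3/2}.$$

Combining these relations with (A.8), we obtain

$$m^{-4}e^{-3m}\le C\,(e^{-6m}\bar w_k+t_k+\nu^{1/24}).$$

Put $\theta_m=m^{-5}e^{-3m}$ and take $m_0\ge3C$. Then $3\theta_m\le e^{-6m}\bar w_k+t_k+\nu^{1/24}$. Note that $\nu^{1/24}\le\theta_m$ implies $\zeta\le r_m$. We have therefore shown, for all $m\ge m_0$ and $k\ge0$, that

$$\nu^{1/24}\le\theta_m\ \text{ and }\ \bar w_k\le m^{-5}e^{3m}\quad\Longrightarrow\quad t_k\ge\theta_m . \tag{A.9}$$

*Step 5: Iteration.* Define $m_k=\lfloor\Gamma m_{k-1}+m_{k-1}^{1/2}\rfloor$. Then $\Gamma m_{k-1}\le m_k\le\Gamma m_{k-1}(1+m_{k-1}^{-1/2})$. For large $m_0$ it follows that

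$$m_k\le\Gamma^km_0\exp\Big(m_0^{-1/2}\sum_{i\ge0}\Gamma^{-i/2}\Big)\le2\Gamma^km_0 .$$

Since $\theta_m\ge e^{-8m}$, (A.5) gives $\theta_{m_k}\ge\nu^{16/m_0}\ge\nu^{1/24}$ for $k\le K_n$ and $m_0\ge384$. This is the first condition in (A.9).

Next, $m_k-\Gamma m_{k-1}\ge m_{k-1}^{1/2}-1$. So for large $m_0$ and all $k\ge1$,

$$\gamma\,(3m_{k-1}+5\log m_{k-1})\le3m_k-5\log m_k . \tag{A.10}$$

By (A.9) with $\bar w_0=1$, we have $t_0\ge\theta_{m_0}$. If $t_{k-1}\ge\theta_{m_{k-1}}$, then (A.10) gives $\bar w_k\le m_k^{-5}e^{3m_k}$, and (A.9) gives $t_k\ge\theta_{m_k}$. Hence $t_k>0$ for all $k\le K_n$. Since $\delta$ is arbitrary, the first assertion follows.

If $\gamma<1$, take $m_k=m_0$ for all $k$. For large $m_0$, (A.10) still holds and $\theta_{m_0}\ge\nu^{8/m_0}\ge\nu^{1/24}$. The same induction gives $t_k\ge\theta_{m_0}$ for every $k$. ∎

For Remark 3, take $K_n=1$ and choose each $n_m$ so large that the threshold at sample size $n_m$ is below $\theta_m$. The bound $t_0\ge\theta_{m_0}$ then gives the claim.

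### Appendix 4. Proofs of Theorems 3 and 4

*Proof of Theorem 3(a).* Given $\delta>0$, choose $\eta$, $\bar v$, and then $M$ so that the hypotheses of Lemma A.3 hold with probability at least $1-\delta$ for large $n$. Part (i) of that lemma gives $s(\hat g-g^*)\le\omega_nR/(2\eta)$, and this bound is $o_P(1)$ by Lemma A.1. So all blocks in $S$ are retained. Part (ii) removes all the others. ∎

*Proof of Theorem 3(b).* We show that $\omega_n\le Cn^{-3/10}$ with probability tending to one. Then $(C_*\omega_n)^{\rho^k}<n^{-2/5}$ for all $k\ge K$ and large $n$, and the argument of Appendix 2 applies.

Let $p\ge p_0>0$ be the design density, and take $N=\lceil n^{1/5}\rceil$. Define

$$\|h\|_*^2=\frac1n\sum_i\frac{h^2(\mathbf x_i)}{p(\mathbf x_i)}\le\frac{\|h\|_n^2}{p_0}.$$

For bounded $u$, the average $n^{-1}\sum_iu(\mathbf x_i)/p(\mathbf x_i)$ has mean $\int u$ and variance at most $(np_0)^{-1}\int u^2$. Integrals and $L_2$ norms here refer to Lebesgue measure on the cube.

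An affine function $f$ on a cell $\Delta$ satisfies $\sup_\Delta f^2\le4N\int_\Delta f^2$. Centered additive components are orthogonal in $L_2$. Hence $\|f\|_\infty^2\le CN\|f\|_2^2$ on $\mathcal V_N$. Equivalently, an orthonormal basis $(\varphi_l)$ of $\mathcal V_N$ satisfies $\sum_l\varphi_l^2\le CN$.

It follows that the Gram matrix of this basis for $\|\cdot\|_*$ has expected squared Frobenius distance at most $CN^2/n\to0$ from the identity. Thus, with probability tending to one, $\|f\|_2\le2\|f\|_*$ on $\mathcal V_N$.

By Chebyshev's inequality and a union bound, with probability at least $1-dN^2/(np_0)$ we have $\|1\{x_j\in\Delta\}\|_*^2\le2/N$ for all $j$ and all cells $\Delta$. Then (A.3) gives $\|h-\Pi h\|_*\le\sqrt2\,N^{-2}J(h)$ for all $h\in\mathcal H$.

On these two events, $T(h)\le1$ implies $\|\Pi h\|_2\le Cn^{-2/5}$. Therefore

$$\|h\|_\infty\le CN^{1/2}n^{-2/5}+N^{-3/2}\le Cn^{-3/10}.$$

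Each slope of $h$ is a difference of two values of $h$, so $s_{0j}(h)\le2\|h\|_\infty$. Also $\|h_{0j}+h_{1j}\|_2\le\|h\|_2$. Hence $s(h)\le3\|h\|_\infty$, which gives the bound on $\omega_n$. ∎

*Proof of Theorem 4.* The intercept of any $h\in\mathcal H$ satisfies $|b|\le\|h\|_n+J(h)$. So $T(h)\le1$ implies $h/3\in\mathcal B$. Lemma A.6 then gives $\int h^2dP^{(n)}\le\nu+O_P(\kappa_n)$, uniformly in such $h$. By (A4), $\omega_n=o_P(1)$.

Let $\xi=\sup_{h\in\mathcal B}|\langle\epsilon,h\rangle_n|$. By Lemma A.6, $\xi=O_P(\kappa_n)=o_P(\nu)$. For all $h\in\mathcal H$,

$$2\langle\epsilon,h\rangle_n\le2\xi\{\|h\|_n+2J(h)\}\le\tfrac12\|h\|_n^2+4\xi J(h)+2\xi^2 .$$

Thus $\Pr\{\mathcal E(\eta,1)\}\to1$ for the $\eta$ of Lemma A.5.

The initial fit has $2\eta\le1/A\le v_a\le A$. Lemma A.3 therefore gives $T(\hat g^{(0)}-g^*)\le R_0$, with $R_0$ independent of $d$. The constant $C_*$ of Lemma A.5 is then also independent of $d$. Conclusions (a) and (b) follow from Lemma A.5 and (3.1), as in Appendix 2. ∎

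## REFERENCES

Bach, F. R. (2008), "Consistency of the Group Lasso and Multiple Kernel Learning," *Journal of Machine Learning Research*, 9, 1179–1225.

Bühlmann, P., and Meier, L. (2008), Discussion of Zou and Li (2008), *The Annals of Statistics*, 36, 1534–1541.

Buja, A., Hastie, T., and Tibshirani, R. (1989), "Linear Smoothers and Additive Models," *The Annals of Statistics*, 17, 453–510.

Candès, E. J., Wakin, M. B., and Boyd, S. P. (2008), "Enhancing Sparsity by Reweighted $\ell_1$ Minimization," *Journal of Fourier Analysis and Applications*, 14, 877–905.

Daubechies, I., DeVore, R., Fornasier, M., and Güntürk, C. S. (2010), "Iteratively Reweighted Least Squares Minimization for Sparse Recovery," *Communications on Pure and Applied Mathematics*, 63, 1–38.

Dembo, A., and Peres, Y. (1994), "A Topological Criterion for Hypothesis Testing," *The Annals of Statistics*, 22, 106–117.

Engl, H. W., Hanke, M., and Neubauer, A. (1996), *Regularization of Inverse Problems*, Dordrecht: Kluwer.

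Fan, J., Liu, H., Sun, Q., and Zhang, T. (2018), "I-LAMM for Sparse Learning: Simultaneous Control of Algorithmic Complexity and Statistical Error," *The Annals of Statistics*, 46, 814–841.

Huang, J., Wei, F., and Ma, S. (2012), "Semiparametric Regression Pursuit," *Statistica Sinica*, 22, 1403–1426.

Li, X., Wang, L., and Nettleton, D. (2019), "Sparse Model Identification and Learning for Ultra-High-Dimensional Additive Partially Linear Models," *Journal of Multivariate Analysis*, 173, 204–228.

Lian, H., Liang, H., and Ruppert, D. (2015), "Separation of Covariates Into Nonparametric and Parametric Parts in High-Dimensional Partially Linear Additive Models," *Statistica Sinica*, 25, 591–607.

Lin, Y., and Zhang, H. H. (2006), "Component Selection and Smoothing in Multivariate Nonparametric Regression," *The Annals of Statistics*, 34, 2272–2297.

Park, S., Kim, K., and Kim, Y. (2026), "SCAN: Neural Additive Networks for Scalable High-Order Component Selection and Estimation," arXiv:2611.30452.

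Storlie, C., Bondell, H., Reich, B., and Zhang, H. H. (2011), "Surface Estimation, Variable Selection, and the Nonparametric Oracle Property," *Statistica Sinica*, 21, 679–705.

Wahl, M. (2014), "Variable Selection in High-Dimensional Additive Models Based on Norms of Projections," arXiv:1406.0052.

Zhang, C., Dinh, V., and Matsen, F. A. (2021), "Nonbifurcating Phylogenetic Tree Inference via the Adaptive LASSO," *Journal of the American Statistical Association*, 116, 858–873.

Zhang, H. H., Cheng, G., and Liu, Y. (2011), "Linear or Nonlinear? Automatic Structure Discovery for Partially Linear Models," *Journal of the American Statistical Association*, 106, 1099–1112.

Zhang, T. (2013), "Multi-Stage Convex Relaxation for Feature Selection," *Bernoulli*, 19, 2277–2293.

Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, 101, 1418–1429.

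Zou, H., and Li, R. (2008), "One-Step Sparse Estimates in Nonconcave Penalized Likelihood Models," *The Annals of Statistics*, 36, 1509–1533.
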